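# One Fine per Form or a Surcharge per False Field? Signaling Equilibria of Benefits Audit Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benefits programs deter misreporting by auditing claims and fining false ones. In the audit game of Jalota, Tsao, and Pavone, a linear program gives the administrator's least favorable Stackelberg equilibria, in which the administrator observes how users randomize. For signaling equilibria, which need no such observation, the program was known only to give a bound. We ask when signaling equilibria can be computed, and show that the answer depends on how lies are fined. Throughout, there is no audit budget and every fine is at least the audit cost. With a flat fine and distinct benefit levels, the linear program has a unique optimum, and it is the reporting strategy of every signaling equilibrium. If the fine is a sum of nonnegative type, report, and proportional terms, an exact equilibrium can be found in polynomial time. Now let the types be an arbitrary set of pairs, as on a form with two fields, and fine two false fields more than one. For every fixed audit cost, base fine, and positive surcharge, computing an exact signaling equilibrium is then PPAD-complete, and worst-case excess payments are NP-hard to approximate within some additive constant.

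## 1 Introduction

An applicant for food assistance or a transit subsidy fills in a form, and the program pays according to the answers unless it audits them. Program rules must say what a false form costs the applicant. They can set one fine per form, scale the fine to the applicant's means or to the amount claimed, or charge for each false statement. This looks like a matter of detail. We show that it decides whether the resulting fraud can be predicted efficiently.

Our setting is the audit game of Jalota, Tsao, and Pavone (2024), henceforth JTP. They show that a single linear program computes the Stackelberg equilibria with the most fraud, and they note that this extends to fines that depend on both the type and the report. Their solution concept assumes that the administrator sees each user's mixed strategy and reacts when it changes. An administrator who sees only the submitted forms is better described by a signaling equilibrium. For this concept JTP prove an upper bound on excess payments, and they caution that the optimizer of the program need not be an equilibrium (their Proposition 3).

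We therefore ask: *for which fines does the tractability of the audit game survive when strategies are not observed?*

**Our Contributions:** We work without an audit budget and assume, as JTP do, that fines are at least the audit cost.

1. *Flat Fines:* If benefit levels are distinct, the linear program has a unique optimum, and it is the reporting strategy of every signaling equilibrium (Theorem 1). The value of the program is then the administrator's exact expenditure, and a second linear program gives the worst-case excess payments.

2. *Separable Fines:* Let the fine be a sum of nonnegative terms: one depending on the true type, one depending on the report, and one proportional to the overstatement. The linear program is no longer exact, but an exact signaling equilibrium can be computed in polynomial time (Theorem 2).

3. *A Surcharge for a Second False Field:* Our main result concerns forms with two fields, where one false field is fined $k$ and two are fined $k'>k$. For every fixed choice of the parameters, computing an exact signaling equilibrium is PPAD-complete. Approximating the largest equilibrium excess payments within some additive constant is NP-hard (Theorem 3). The surcharge may be arbitrarily small and audits arbitrarily cheap.

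On these hard instances, the worst Stackelberg equilibrium is still found by linear programming. All proofs are in the appendix.

## 2 Related Literature

Auditing without commitment has long been studied in taxation (Graetz, Reinganum, and Wilde, 1986) and insurance (Boyer, 2001). The idea that honest filers shelter dishonest ones is central to Erard and Feinstein (1994), where some taxpayers are honest by assumption. In a model of costly lie detection, Sadakane and Tam (2022) find a receiver-optimal equilibrium in which bottom types mimic truthful top types. The threshold structure behind Theorem 1 is in this spirit. What we add is that it identifies the equilibrium with the optimum of the JTP program. Glazer and Rubinstein (2004) use linear programming to prove a related equivalence for a receiver's optimal verification rule.

Algorithmic work on auditing mostly gives one side commitment power. The auditor commits in Blocki et al. (2013) and Estornell, Das, and Vorobeychik (2021). The closest such work is Das, Yu, and Zhang (2026), who compute near-optimal audit policies for a committed auditor when the penalty depends only on the report. In JTP, the users commit. In our setting neither side does.

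Our algorithm is a one-parameter binary search, as is the algorithm of Adsul et al. (2021) for rank-one games, although the parameter and the analysis are different. Our PPAD-hardness proof starts from the Pure-Circuit problem of Deligkas et al. (2022). Negated purification gates like ours also appear in reductions for auction markets (see, e.g., *Computing Autobidding Equilibria in VCG Auctions*). NP-hardness of optimizing over equilibria in general games goes back to Gilboa and Zemel (1989). The difficulty here is that payoffs cannot be chosen freely: each type has one benefit level, and there are only two fines, both fixed in advance.

## 3 Model and Preliminaries

### 3.1 Audit Game Parameters and Payoffs

There is a finite set $\mathcal S$ of $n\ge2$ types. Type $m$ has prior mass $q_m>0$ and is entitled to a benefit $f_m\ge0$. A user reports some $s\in\mathcal S$ and receives $f_s$, unless an audit shows that $s\neq m$. In that case the user receives $\min(f_s,f_m)$ and pays a fine $k_{ms}$. An audit costs the administrator $c>0$, and we always assume $k_{ms}\ge c$. Computational statements refer to rational inputs with the types listed explicitly.

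Define the *stake* of a report by
$$K_{ms}=k_{ms}+[f_s-f_m]_+\quad(s\ne m),\qquad K_{mm}=0 .$$
If report $s$ is audited with probability $\sigma_s$, type $m$ earns $f_s-\sigma_sK_{ms}$ from sending it.

A reporting strategy is a matrix $x\ge0$ with $\sum_sx_{ms}=q_m$. We write $t_s=x_{ss}$ for the truthful mass of type $s$. The administrator's gain from auditing report $s$ is
$$G_s(x)=\sum_{m\ne s}x_{ms}(K_{ms}-c)-c\,t_s .$$
We call $ct_s$ the *cover* of report $s$, and $K_{ms}-c\ge0$ the *weight* of a lie. Report $s$ is *tight* if $G_s(x)=0$, that is, if liars use up its cover.

The administrator minimizes its net expenditure $\sum_{m,s}x_{ms}f_s-\sum_s\sigma_sG_s(x)$. The *excess payments* are
$$\mathcal E(x,\sigma)=\sum_{m,s}x_{ms}(1-\sigma_s)[f_s-f_m]_+ .$$

### 3.2 Equilibrium Notions

The linear program of JTP is
$$\mathcal L:\qquad \max_x\ \sum_{m,s}x_{ms}f_s\quad\text{over reporting strategies with } G_s(x)\le0\text{ for all }s .$$
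Its optima, with no audits, are the Stackelberg equilibria with the largest excess payments (JTP, Theorem 1, and Section 3.5 for general fines). We use this fact only for comparison.

A *signaling equilibrium* is a perfect Bayesian equilibrium. Each type best responds to $\sigma$, and each $\sigma_s$ is optimal under a belief that follows Bayes' rule whenever $s$ is used. The first half of the next lemma is essentially JTP's Proposition 3.

**Lemma 1 (Equilibrium Conditions).** *Every signaling equilibrium satisfies, for some vector $u$,*
$$u_m\ge f_s-\sigma_sK_{ms}\ \text{ for all }m,s,\ \text{ with equality if }x_{ms}>0,\tag{E1}$$
$$G_s(x)\le0\ \text{ for all }s,\ \text{ with equality if }\sigma_s>0.\tag{E2}$$
*Conversely, a reporting strategy $x$ and a vector $\sigma\ge0$ that satisfy (E1)–(E2) form a signaling equilibrium once $\sigma_s$ is reset to $1$ at unused reports.*

These conditions are homogeneous in $(q,x)$, so we may use priors that are not normalized.

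## 4 Equilibrium Analysis: Flat and Separable Fines

### 4.1 Main Results

**Theorem 1 (Exactness of the Linear Program).** *Suppose $k_{ms}=k\ge c$ for all $m\neq s$, and $f_1<\dots<f_n$. Then $\mathcal L$ has a unique optimal solution, and it is the reporting strategy of every signaling equilibrium. The administrator's net expenditure in every signaling equilibrium equals the value of $\mathcal L$, and the largest equilibrium excess payments can be computed in polynomial time.*

Call the fines *separable* if there are given numbers $\alpha_m,\beta_s,\lambda\ge0$ with
$$k_{ms}=\alpha_m+\beta_s+\lambda(f_s-f_m)\qquad\text{whenever }f_s>f_m .$$
This class includes flat, affine, means-tested, and claim-dependent fines, as well as forfeiture of the true entitlement.

**Theorem 2 (Tractability under Separable Fines).** *If the fines are separable and at least $c$, an exact signaling equilibrium can be computed in polynomial time.*

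### 4.2 Key Ideas for Establishing Theorems 1 and 2

The optimality conditions of $\mathcal L$ are (E1)–(E2) with $K_{ms}$ replaced by $K_{ms}-c$ in (E1). For a flat fine, both systems force the same pattern of lies.

**Lemma 2 (Threshold Structure).** *Under the assumptions of Theorem 1, let $x$ be an optimum of $\mathcal L$ or the reporting strategy of a signaling equilibrium. Then no type under-reports. Moreover, if $\ell$ is the lowest type with $t_\ell>0$, then:*

*(a) all types above $\ell$ are truthful, and all reports above $\ell$ are tight;*

*(b) among liars, a higher type never sends a lower report than a lower type does;*

*(c) if report $\ell$ is not tight, all types below $\ell$ report $\ell$.*

Only one feasible strategy has this pattern, which gives Theorem 1 (Appendices A.2 and A.3).

Under separable fines, the best payoff from lying is a convex function of a single index of the type. We build this function from right to left, starting from a guess of its right end. A type's cover depends on whether that type lies, which might seem to make the construction circular. However, whenever the construction needs the cover of a type, that type has either been processed or is certain to be truthful. A binary search on the guess then gives Theorem 2 (Appendix A.4).

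### 4.3 Discussion

Under the assumptions of Theorem 1, the worst-case reporting strategy of JTP arises whether or not strategies are observed. This coincidence can fail as soon as fines vary with the type.

**Example 1 (A Lower Fine Can Save Money).** Take three types of unit mass, with $f=(0,2,5)$ and $c=1$. Under the flat fine $2$, the equilibrium lies are $x_{12}=1/3$ and $x_{13}=1/6$. Net expenditure exceeds entitlements by $3/2$.

Now lower the fine of type 2 to $1$. The old strategy remains feasible for $\mathcal L$. But the lies $x_{12}=2/9$ and $x_{23}=1/3$, with $\sigma=(0,1/2,3/4)$, form a signaling equilibrium in which the overrun is only $13/9$. Type 2 has displaced type 1 from the top report, and in doing so has removed part of the cover at its own report.

## 5 Equilibrium Analysis: Fines That Count False Fields

### 5.1 Main Result

Both motivating examples in JTP describe a type by two attributes, such as income and household size. In a *two-field game*, $\mathcal S$ is any finite set of pairs, and $q$ and $f$ are arbitrary. The fine is $k$ if the report differs from the type in one coordinate, and $k'$ if it differs in both. A fine per false statement is the case $k'=2k$. If $k'=k$, Theorem 2 applies.

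**Theorem 3 (Hardness under Any Surcharge).** *Fix any rationals $0<c\le k<k'$. For two-field games with these parameters:*

*(i) computing an exact signaling equilibrium is PPAD-complete;*

*(ii) for some $\varepsilon=\varepsilon(c,k,k')>0$, it is NP-hard to approximate, within additive error $\varepsilon$, the largest excess payments over signaling equilibria.*

*Both statements hold with a normalized prior and all benefits in $[0,3k]$.*

### 5.2 Key Ideas for Establishing Theorem 3

A *circuit* is a set of gates, possibly with cycles. Each gate has one or two inputs, a first output, and a second output. Every input is an output of another gate, no output is used twice, and the inputs of a gate come from different gates.

**Lemma 3 (Circuit Simulation).** *Fix $0<c\le k<k'$. From a circuit one can construct, in polynomial time, a two-field game with a type of unit mass for each output. In every signaling equilibrium, the truthful masses of these types obey the following rules at every gate:*

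*(G1) if all inputs are $0$, both outputs are $1$;*

*(G2) if some input is $1$, both outputs are $0$;*

*(G3) if the first output is positive, the second is $1$.*

*Conversely, every $0/1$ assignment that obeys these rules arises from an equilibrium computable in polynomial time.*

The proof is in Appendix A.5 and has three ingredients.

*Ingredient (i): Negation.* A truthful input type supplies cover, which draws low types away from a top report. The cover freed there is taken by the output types, who start to lie. Hence honesty at the input causes lying at the output.

*Ingredient (ii): Amplification.* When audits are cheap, this effect is weak. We strengthen it by passing it along a chain of low types and top reports. Users' indifference along the chain depends on the stakes $K$, whereas the displaced mass depends on the weights $K-c$. The triples
$$\big(1-\delta,\ 1-\delta,\ (1+\delta)^2\big)\qquad\text{and}\qquad\big(1+\delta,\ 1+\delta,\ (1-\delta)^2\big)$$
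have the same sum and the same product, but their products differ after a common shift. With stakes proportional to these triples, three links return benefits and payoffs to their starting values and multiply the displaced mass by a factor above one.

*Ingredient (iii): Confinement.* Any type can send any report, so only the surcharge keeps the gates apart. We use geometrically growing masses to confine the audit rates of every equilibrium to a narrow band. Within that band, the surcharge rules out all two-field lies.

### 5.3 Discussion

The amplifier works because the audit cost enters the administrator's objective, which is a modeling feature that JTP emphasize.

Theorem 3 is a worst-case statement. Its instances use a sparse set of pairs and a benefit table that need not be monotone in the fields. Its constants deteriorate as the surcharge or the audit cost shrinks.

## 6 Conclusion and Future Work

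Without an audit budget, and with fines at least the audit cost, the difficulty of computing signaling equilibria depends on the form of the fine. With a flat fine and distinct benefits, the linear program of JTP gives the equilibrium reports exactly. Separable fines admit a polynomial-time algorithm. Any surcharge for a second false field makes the problem PPAD-complete.

Two questions remain open. The first is whether the *worst* signaling equilibrium can be found efficiently under separable fines. The second is the complexity when the fine is a nonlinear increasing function of the overstatement, such as a fine that jumps at a statutory threshold.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Condition (E1) is user optimality. If $G_s>0$, then $s$ is used and $\sigma_s=1$. Lying to $s$ is then worse than telling the truth, so $s$ has no liars and $G_s\le0$, a contradiction. If $G_s<0$, then $s$ is used and $\sigma_s=0$. This gives (E2).

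Conversely, assume (E1)–(E2). A report with a liar has $\sigma_s<1$, because $u_m\ge f_m$. A used report with no liar has $G_s<0$, and so $\sigma_s=0$. Thus $\sigma_s$ is a probability at every used report, and it is optimal by (E2).

At an unused report $s$, let the administrator believe that the sender is some fixed $m\ne s$. Since $K_{ms}\ge c$, the choice $\sigma_s=1$ is optimal. It preserves (E1), since no type then earns more than its entitlement from $s$. ∎

### A.2 Proof of Lemma 2

Put $\gamma=0$ if $x$ comes from an equilibrium, and $\gamma=c$ if $x$ is an optimum of $\mathcal L$. By Lemma 1 or by linear programming duality, there are $u$ and $y\ge0$ such that $y_s>0$ only at tight reports, and
$$u_m\ge f_s-y_s(K_{ms}-\gamma),\qquad\text{with equality if }x_{ms}>0 .$$
Let $r_m=u_m-f_m$ and $a=k-\gamma\ge0$. Taking $s=m$ gives $r_m\ge\gamma y_m\ge0$, with $r_m=\gamma y_m$ if $t_m>0$. An under-report would give $u_m\le f_s<f_m$, so none occurs. In particular $t_n=q_n$, and $\ell$ exists.

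For $s>m$, the condition reads
$$(1-y_s)(a+f_s-f_m)\le a+r_m,\qquad\text{with equality if }x_{ms}>0.\tag{1}$$
Hence $y_s\le1$ whenever $s$ has a liar. We use two facts.

*Fact 1: If $m'$ lies and $m<m'$, then $r_m>r_{m'}$.* Let $m'$ lie to $s$. If $y_s<1$, the claim follows from (1). If $y_s=1$, then $a=r_{m'}=0$. So $\gamma=k>0$ and $y_{m'}=0$, and (1) gives $r_m\ge f_{m'}-f_m>0$.

*Fact 2: $y_s>0$ for all $s>\ell$.* Some sender $m$ of report $\ell$ has $u_m\le f_\ell$. Indeed, any liar to $\ell$ does. If there is no such liar, then $\ell$ is not tight, so $y_\ell=0$ and $u_\ell=f_\ell$. Now $y_s=0$ would give $u_m\ge f_s>f_\ell$.

*(a)* Tightness follows from Fact 2. Suppose some $m'>\ell$ lies. Then $\gamma y_\ell=r_\ell>r_{m'}\ge\gamma y_{m'}$, so $y_\ell>y_{m'}\ge0$. Report $\ell$ is therefore tight and has a liar $m<\ell$. Since $0\le1-y_\ell<1-y_{m'}$, the left side of (1) for $m$ is larger at $m'$ than at $\ell$, a contradiction.

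*(b)* Suppose $m<m'<s<s'$ with $x_{ms'}>0$ and $x_{m's}>0$. Adding the optimality inequalities of the two types gives $y_{s'}\le y_s\le1$. Since $m'$ weakly prefers $s$ to $s'$, (1) forces $y_s=y_{s'}=1$. Then $r_m=r_{m'}=0$, contrary to Fact 1.

*(c)* Here $y_\ell=0$ and $u_\ell=f_\ell$. For $m<\ell<s$, Fact 2 gives
$$f_s-y_s(K_{ms}-\gamma)\le u_\ell-y_s(f_\ell-f_m)<f_\ell\le u_m ,$$
so $x_{ms}=0$. Reports below $\ell$ have no cover, and over-reports have positive weight, so those reports are unused. ∎

### A.3 Proof of Theorem 1

Both an optimum of $\mathcal L$ and a signaling equilibrium exist, since the game is finite. It therefore suffices to show that at most one feasible $x$ has the properties in Lemma 2.

Arrange the population on $[0,1]$ in increasing order of type. Let $\varphi(z)$ be the entitlement at position $z$, and let $Q_j=q_1+\dots+q_j$. By (a), the liars can be taken to occupy an interval $[0,\mu]$, where $Q_{\ell-1}\le\mu<Q_\ell$. By (b), those who report $s$ occupy an interval $[\xi_s,\xi_{s+1}]$, where $\xi_{n+1}=\mu$ and $\xi_s=0$ for $s\le\ell$. Feasibility says that
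$$\int_{\xi_s}^{\xi_{s+1}}\big(k-c+f_s-\varphi(z)\big)\,dz\le c\,t_s ,\tag{2}$$
and the integrand is positive. For $s>\ell$, (2) is an equality with $t_s=q_s$. Hence $\mu$ determines $\ell$, then $\xi_n,\dots,\xi_{\ell+1}$, and so $x$.

Suppose two such strategies $x,x'$ have $\mu<\mu'$. Then $\ell\le\ell'$ and $t'\le t$. If $s$ is tight in $x$ and $\xi'_{s+1}>\xi_{s+1}$, then $\xi'_s>\xi_s$. Otherwise the interval of $s$ under $x'$ would strictly contain its interval under $x$, and $x'$ would violate (2). By induction, $\xi'_{\ell+1}>\xi_{\ell+1}$. There are two cases.

- If $\ell$ is tight in $x$, one more step gives $\xi'_\ell>0$. This is impossible, since $\ell\le\ell'$.
- If $\ell$ is not tight, (c) gives $\xi_{\ell+1}=Q_{\ell-1}$. But only types below $\ell$ can lie to reports at most $\ell$, so $\xi'_{\ell+1}\le Q_{\ell-1}$. This is again a contradiction.

This proves uniqueness. By (E2), $\sigma_sG_s=0$ for all $s$, so net expenditure equals the objective of $\mathcal L$. Finally, with $x$ fixed, maximizing $\mathcal E$ subject to (E1)–(E2) is a linear program in $(\sigma,u)$. ∎

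### A.4 Proof of Theorem 2

Let
$$w_m=f_m-\frac{\alpha_m}{1+\lambda}\le f_m,\qquad b_s=f_s+\frac{\beta_s}{1+\lambda}\ge f_s .$$
Then $K_{ms}=(1+\lambda)(b_s-w_m)>c$ whenever $f_s>f_m$. Renumber the types so that $w_1\ge\dots\ge w_n$. Let $0<\epsilon<\min_jq_j$ be a number of the form $2^{-\mathrm{poly}}$, to be fixed in Step 4. Put $\chi(z)=\min\{1,[z]_+/\epsilon\}$.

**Step 1: The sweep.** Given $\tau\ge0$, start from the line $\Lambda_0(w)=w+\tau$, whose slope is $\theta_0=1$. For $j=1,\dots,n$, set
$$U_j=\Lambda_{j-1}(w_j),\qquad z_j=q_j\,\chi(U_j-f_j),\qquad t_j=q_j-z_j .$$
For $\theta\in[0,\theta_{j-1}]$, let $\Lambda_j^\theta$ be the line of slope $\theta$ through $(w_j,U_j)$. For each $s$ with $f_s>f_j$, define
$$x_{js}(\theta)=\frac{c\,\hat t_s}{K_{js}-c}\Big[\chi\big(f_s-\Lambda_j^\theta(b_s)\big)-\chi\big(f_s-\Lambda_{j-1}(b_s)\big)\Big],$$
where $\hat t_s=t_s$ if $s<j$ and $\hat t_s=q_s$ if $s>j$. All other lies of $j$ get mass zero.

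Since $b_s>w_j$, each $x_{js}(\theta)$ is nonnegative and nonincreasing in $\theta$. So
$$F_j(\theta)=\sum_{s\ne j}x_{js}(\theta)+\epsilon(\theta_{j-1}-\theta)$$
decreases at rate at least $\epsilon$ and vanishes at $\theta_{j-1}$. Let $\theta_j$ solve $F_j(\theta)=z_j$ if $F_j(0)\ge z_j$, and let $\theta_j=0$ otherwise. Set
$$e_j=[z_j-F_j(0)]_+,\qquad \Lambda_j=\Lambda_j^{\theta_j},\qquad x_{js}=x_{js}(\theta_j),\qquad x_{jj}=t_j .$$

**Step 2: Binary search.** Let $\Psi(\tau)=\theta_n-\sum_je_j$. At $\tau=0$ every $z_j$ is zero, so $\Psi(0)=1$. If $w_1+\tau=\max_sf_s+1$, then $z_1=q_1>\epsilon=F_1(0)$, so $\Psi(\tau)<0$.

Because $F_j$ decreases at rate at least $\epsilon$, each round of the sweep is a $2^{\mathrm{poly}}\epsilon^{-2}$-Lipschitz function of the quantities computed before it. The whole sweep is therefore $2^{\mathrm{poly}}$-Lipschitz in $\tau$. By rounding after each round, it can be evaluated to any accuracy $2^{-\mathrm{poly}}$ in polynomial time.

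Bisection thus finds $\tau$ with $|\Psi(\tau)|\le\epsilon$ in polynomial time. If some $e_j>0$, then $\theta_n=0$. It follows that $\theta_n\le\epsilon$ and that every $e_j\le\epsilon$.

**Step 3: The output nearly satisfies (E1)–(E2).** The slopes $\theta_j$ are nonnegative and decrease as we move left. So the points $(w_j,U_j)$ lie on the graph of the convex nondecreasing function $\max_j\Lambda_j$. In particular, $U_j\ge w_j$ and $U_1\ge\dots\ge U_n$. Moreover, $\Lambda_j^\theta$ supports this function for every $\theta\in[\theta_j,\theta_{j-1}]$.

Let $\phi_{js}=\chi(f_s-\Lambda_j(b_s))$, so that $\phi_{0s}=0$. We claim that
$$\phi_{js}\ne\phi_{j-1,s}\quad\Longrightarrow\quad f_j<U_j<f_s .\tag{3}$$
The line moved in round $j$, so $z_j>0$ and $U_j>f_j$. Also, $(b_s,f_s)$ lies strictly above some line through $(w_j,U_j)$ with slope in $[0,1]$. To the left of $w_j$, such a line is on or above the diagonal, whereas $f_s\le b_s$. Hence $b_s>w_j$ and $f_s>U_j$, which proves (3).

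If in addition $s>j$, then $U_s\le U_j<f_s$, so $t_s=q_s$. Thus $\hat t_s=t_s$ whenever it matters. Telescoping now gives
$$G_s(x)=-c\,t_s(1-\phi_{ns})\le0 .$$
Each row sum of $x$ is within $2\epsilon$ of $q_j$. Define
$$u_j=\max\{f_j,U_j\},\qquad \sigma_s=\max\Big\{0,\ \max_{i:f_i<f_s}\frac{f_s-U_i}{K_{is}}\Big\}.$$
All the inequalities in (E1) then hold. It remains to check the equality conditions.

- If $t_j>0$, then $u_j<f_j+\epsilon$.
- If $G_s<0$, then $\phi_{ns}<1$, so $f_s<U_n+\epsilon|b_s-w_n|+\epsilon$. Hence $\sigma_s\le\epsilon(1+|b_s-w_n|)/c$.
- Let $x_{js}>0$ with $s\neq j$. Then $\Lambda_j(b_s)<f_s<\Lambda_{j-1}(b_s)+\epsilon$. So some supporting line $\Lambda_j^\theta$ has $f_s-\epsilon\le\Lambda_j^\theta(b_s)\le f_s$. Since $U_i\ge\Lambda_j^\theta(w_i)$ for all $i$, we get $\sigma_s\le\theta/(1+\lambda)+\epsilon/c$. By (3), $u_j=U_j$, and therefore $f_s-\sigma_sK_{js}\ge u_j-\epsilon K_{js}/c$.

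**Step 4: Exact solution.** Conditions (E1)–(E2) consist of the complementary pairs $(x_{ms},\,u_m-f_s+\sigma_sK_{ms})$ and $(\sigma_s,-G_s)$. By Step 3, we can identify a member of each pair that is at most $B\epsilon$, where $2\le B\le2^{\mathrm{poly}}$ does not depend on $\epsilon$. Require these members to be zero, the other members to be nonnegative, and the row sums to equal $q$.

This is a linear system in $(x,\sigma,u)$ whose coefficients do not involve $\epsilon$. It can be satisfied with all violations at most $B\epsilon$. The smallest possible maximum violation is the value of a linear program. So it is either zero or at least $2^{-P}$, for a polynomial $P$ in the input length that is the same for all choices of members.

Take $\epsilon<2^{-P}/B$. The system is then feasible. We solve it by linear programming and apply Lemma 1. ∎

### A.5 Proof of Lemma 3

Rescale money so that $k=1$. Then $c\le1$ and $k'=1+\eta$ with $\eta>0$. Let $\delta>0$ be a rational that is sufficiently small given $\eta$. Only differences of benefits matter, so at the end we add $1/2$ to all benefits, which places them in $[0,3]$.

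#### A.5.1 Construction

Define
$$\Gamma_0=\frac{\big(3(1-\delta)-c\big)^2\,\big(3(1+\delta)^2-c\big)}{\big(3(1+\delta)-c\big)^2\,\big(3(1-\delta)^2-c\big)} .$$
The numerator exceeds the denominator by $36c\delta^3$, so $\Gamma_0>1$. Let $J$ be an odd multiple of $3$ with $\Gamma:=\Gamma_0^{J/3}\ge6/c$.

**Types.** Each gate has the following types:

- *low* types $a_0,\dots,a_J$;
- *top* types $h_1,\dots,h_{J+1}$, where we write $h=h_{J+1}$;
- *middle* types $v_1,\dots,v_4$, of which $v_2$ and $v_3$ are the first and second outputs.

Each of these middle types $v$ that is not an input of a gate gets its own low type $d_v$, called a *drain*. Finally, there is one *reservoir*, with a low type $a^*$, a middle type $v^*$, and a top type $h^*$.

**Fields.** Types in a common *row* share the first field, and types in a common *column* share the second. The rows and columns are as follows.

- For each gate, $a_0$ and the inputs of the gate form a row.
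- For $1\le j\le J$, the set $\{a_{j-1},h_j,a_j\}$ is a column if $j$ is odd and a row if $j$ is even.
- The set $\{a_J,h\}$ is a row, and $\{h,v_1,\dots,v_4\}$ is a column.
- Each set $\{v,d_v\}$ is a row.
- The reservoir and all the drains form one column.

Any field not yet assigned gets a private value. Each type lies in one row and one column, and no two types share both. Call two types *adjacent* if they share one.

**Benefits.** The table gives the benefits, together with a number $\rho$ for each low type and a number $\kappa$ for each other type. Congruences are modulo $3$.

| Type | Benefit | $\rho$ or $\kappa$ |
|---|---|---|
| $a_j$ with $j\equiv0$; drains; $a^*$ | $0$ | $1$ |
| $a_j$ with $j\equiv1$ | $3\delta-3\delta^2$ | $1-\delta$ |
| $a_j$ with $j\equiv2$ | $-3\delta-3\delta^2$ | $1+\delta$ |
| $v_i$ | $1+i\delta$ | $2+i\delta$ |
| $v^*$ | $1$ | $2$ |
| $h_j$ with $j\le J$, $j\equiv1$ | $2-3\delta$ | $3(1-\delta)$ |
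| $h_j$ with $j\le J$, $j\equiv2$ | $2-3\delta^2$ | $3$ |
| $h_j$ with $j\le J$, $j\equiv0$ | $2+3\delta$ | $3(1+\delta)$ |
| $h$, $h^*$ | $2$ | $3$ |

A lie is *planned* if it goes from a low type to an adjacent middle or top type, or from a middle type to an adjacent top type. Direct substitution shows that
$$K_{ms}=1+f_s-f_m=\rho_m\kappa_s\quad\text{for every planned lie of a low type }m.\tag{4}$$

**Masses.** Let $M=10(4+\eta)/c$. In each gate, set
$$q(a_j)=M^{2j+1},\quad q(h_j)=M^{2j},\quad q(v_2)=q(v_3)=1,\quad q(v_4)=Mq(h).$$
The proof also works if $q(h)$ is any number at least $M^{2J+2}$. We use this freedom in Appendix A.6.

To define $q(v_1)$, take $Y\in[0,2]$ and consider the recursion
$$y_1=q(a_0)-Y,\qquad y'_j=\frac{c\,q(h_j)-(K_{a_{j-1}h_j}-c)\,y_j}{K_{a_jh_j}-c},\qquad y_{j+1}=q(a_j)-y'_j\tag{5}$$
for $1\le j\le J$. By induction, $0<y_j\le q(a_{j-1})$ and $0<y'_j\le q(h_j)$.

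By (4), every three steps multiply the derivative with respect to $Y$ by $\Gamma_0$. Therefore
$$c\,q(h)-(3-c)\,y_{J+1}=C_0+(3-c)\Gamma Y\tag{6}$$
for a constant $C_0>0$. Let $\omega_i=2-i\delta-c\in(\tfrac12,2)$ be the weight of the lie from $v_i$ to $h$. Set $q(v_1)=C_0/\omega_1$, and give each drain mass $q(d_v)=Mq(v)$.

Let $W$ be the total mass defined so far. Let $N$ be a sufficiently large multiple of $W$, with a factor depending only on $c$ and $\eta$. Set
$$q(a^*)=4N,\qquad q(v^*)=N+\frac{3(2-c)}{c}N,\qquad q(h^*)=\frac{5-2c}{c}N .$$

#### A.5.2 Unplanned lies

Write $p_s=1-\sigma_s$. The *value* of a report to type $m$ is its payoff plus $1-f_m$. Truth has value $1$, and an under-report has value below $1$. Any other lie has value
$$p_s(1+f_s-f_m)\ \text{ if $m,s$ are adjacent},\qquad p_s(1+f_s-f_m)-\eta(1-p_s)\ \text{ otherwise.}$$

The *level* of a middle or top report is $L_s=p_s\kappa_s$. By (4), a planned lie of a low type has value $\rho_mL_s$. The planned lie of $v_i$ has value $(2-i\delta)L_h/3$. Put
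$$L^-=\frac3{2-\delta},\qquad L^+=\frac3{2-4\delta},$$
so that $\tfrac32<L^-<L^+=\tfrac32+O(\delta)$. Call a report *guarded* if it is low or has level at most $L^+$.

**Observation 1.** *An unplanned lie to a guarded report has value below $\frac32\rho_m$ if the liar $m$ is low, and below $1$ otherwise.*

*Proof.* A guarded middle report has $p_s\le\frac34+O(\delta)$, and a guarded top report has $p_s\le\frac12+O(\delta)$. This gives the following bounds.

- A low type gets at most $1+O(\delta)$ from a low report.
- A low type gets at most $\frac32+O(\delta)-\eta/5$ from a nonadjacent middle or top report.
- A middle type gets at most $1+O(\delta)-\eta/3$ from a nonadjacent top report.
- A lie from middle to middle, or from top to top, is an under-report or has value at most $\frac34+O(\delta)$.

All remaining unplanned lies are under-reports. The claim follows for small $\delta$. ∎

#### A.5.3 Every equilibrium obeys the gate rules

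Fix a signaling equilibrium.

**Step 1: $L_{v^*}=L_{h^*}=3/2$.** Nonadjacent lies have weight at least $\eta$, so reservoir types place mass at most $W/\eta$ on them. Lies to drains have value at most $1$ for $a^*$, and are under-reports for $v^*$ and $h^*$. All weights are at most $4+\eta$, so types outside the reservoir use at most $(4+\eta)W$ of its cover.

By (E2), $x_{v^*h^*}\le\frac{5-2c}{2-c}N\le3N$, while $q(v^*)\ge4N$. So $v^*$ is sometimes truthful, which forces $p_{h^*}\le\frac12$. Hence $h^*$ is tight, and
$$(3-c)\,x_{a^*h^*}+(2-c)\,x_{v^*h^*}=(5-2c)N-O(W).\tag{7}$$

Suppose $x_{a^*h^*}=0$. Then $x_{v^*h^*}>N$ by (7). So $p_{h^*}=\frac12$, and $a^*$ can obtain value $\frac32$. The remaining cover at $v^*$ gives $x_{a^*v^*}<3N$. Type $a^*$ can then place less than $3N+W/\eta<4N$ on optimal reports, a contradiction.

Thus $x_{a^*h^*}>0$, and the best value of $a^*$ is $3p_{h^*}\le\frac32$. It follows that $p_{v^*}\le\frac34$, so $v^*$ is tight.

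Suppose $x_{v^*h^*}=0$. Then (7) gives $x_{a^*h^*}\ge\frac32N-O(W)$, and tightness of $v^*$ gives $x_{a^*v^*}\ge3N-O(W)$. The sum exceeds $q(a^*)$, a contradiction.

So $v^*$ mixes, and $p_{h^*}=\frac12$. Finally, $x_{a^*h^*}\le\frac53N$, so $a^*$ also uses $v^*$. Hence $p_{v^*}=\frac34$.

**Step 2: Every report is guarded.** Give each middle or top type outside the reservoir a *successor*:

- the successor of $h_j$ is $a_j$, for $j\le J$;
- the successor of $h$ is $v_4$;
- the successor of a middle type is the low type in its row.

The successor of $s$ has a planned lie to $s$ and has mass at least $Mq_s$. No type is the successor of more than two types.

Let $T$ be the set of unguarded reports. By Step 1, it avoids the reservoir. Let $m$ be the successor of some $s\in T$. Its best value exceeds $\rho_mL^+$ if $m$ is low, and exceeds $1$ if $m=v_4$. By Observation 1 and the formulas for planned lies, $m$ sends all its mass to $T$ as lies.

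Each of these lies overstates the benefit by at least $\frac12$. For $v_4$, this is because no middle type has a higher benefit. So each has weight at least $\frac12$. Summing (E2) over $T$ gives
$$\frac12\cdot\frac M2\sum_{s\in T}q_s\le c\sum_{s\in T}q_s .$$
Hence $T$ is empty. By Observation 1, all top types are truthful. Also, every middle or top report has $\sigma_s>0$ and is therefore tight.

**Step 3: Every $h_j$ has level at least $L^-$.** Let $T'$ be the set of reports $h_j$, over all gates and all $j\le J+1$, with level below $L^-$. We check who can lie to $T'$.

- A type $a_{j-1}$ with $h_j\notin T'$ can obtain $\rho_{a_{j-1}}L^-$, and every lie to $T'$ gives it less.
- Drains and $a^*$ can obtain $\frac32$, and their lies to $T'$ are unplanned.
- A middle type obtains less than $1$ from any report in $T'$.

So only the types $a_{j-1}$ with $h_j\in T'$ lie to $T'$. Tightness gives
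$$c\sum_{s\in T'}q_s\le\frac{4+\eta}{M}\sum_{s\in T'}q_s ,$$
and so $T'$ is empty.

Every low type $m$ can now obtain at least $\frac32\rho_m>1$. Hence low types always lie, and by Observation 1 all lies are planned.

**Step 4: The gate rules.** Fix a gate. The only planned lie to an input $v$ comes from $a_0$. By tightness, $a_0$ sends to the inputs a total mass of
$$Y=\sum_{\text{inputs }v}\frac{c\,t_v}{\kappa_v-c}\in[0,2].\tag{8}$$
Tightness of $h_1,\dots,h_J$ then gives $x_{a_{j-1}h_j}=y_j$ and $x_{a_jh_j}=y'_j$, as in (5). By (6), the types $v_1,\dots,v_4$ must use cover exactly $C_0+Z$ at $h$, where $Z=(3-c)\Gamma Y$.

If $v_i$ lies, then every $v_{i'}$ with $i'<i$ strictly prefers to lie. So these types fill the cover in order, and $v_1$ uses exactly $C_0$. Therefore
$$x_{v_2h}=\min\Big\{1,\frac Z{\omega_2}\Big\},\quad x_{v_3h}=\min\Big\{1,\frac{[Z-\omega_2]_+}{\omega_3}\Big\},\quad x_{v_4h}=\frac{[Z-\omega_2-\omega_3]_+}{\omega_4}.\tag{9}$$
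Rules (G1) and (G3) follow at once. If some input is $1$, then $Y\ge c/3$, so $Z\ge4>\omega_2+\omega_3$. This gives (G2), and it also shows that $v_4$ lies in that case.

#### A.5.4 The converse

Take a $0/1$ assignment that obeys the gate rules. Define the lies in each gate by (5), (8), and (9), and let all of $v_1$ report $h$. Note that $x_{v_4h}\le2q(h)<q(v_4)$.

Let each drain fill the cover of its middle type. Let $X\le W$ be the total drain mass left over. This mass and the mass of $a^*$ are divided into an amount $A$ sent to $v^*$ and an amount $B$ sent to $h^*$. With $V=x_{v^*h^*}$, tightness requires
$$A+B=4N+X,\qquad(2-c)A+cV=c\,q(v^*),\qquad(3-c)B+(2-c)V=c\,q(h^*).\tag{10}$$
This system is nonsingular, and its solution is $(A,B,V)=(3N,N,N)+O(W)$. So it defines a valid strategy, with all remaining mass truthful, under which every report is tight.

It remains to choose audit rates. In each gate, let $i$ be the largest index with $x_{v_ih}>0$. Give level $3/(2-i\delta)$ to the inputs and top reports of that gate. Give level $\frac32$ to all other middle and top reports, and audit low reports with probability one.

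Every low type is now indifferent among its planned lies. In each gate, $v_i$ is indifferent between $h$ and the truth, earlier middle types prefer $h$, and later ones prefer the truth. Type $v^*$ is also indifferent. Observation 1 excludes all other deviations, so (E1)–(E2) hold. ∎

### A.6 Proof of Theorem 3

**Membership in PPAD.** Etessami and Yannakakis (2010) show that finding an exact fixed point is in PPAD for self-maps of a polytope computed by circuits over addition, maximum, minimum, and multiplication by rational constants.

Map each $\sigma_s$ to the projection of $\sigma_s+G_s(x)$ onto $[0,1]$. Map each row $x_m$ to the Euclidean projection of $x_m+(f_s-\sigma_sK_{ms})_s$ onto the simplex of total mass $q_m$. This projection is computed by such a circuit, using a sorting network.

At a fixed point, (E1) holds, $G_s>0$ implies $\sigma_s=1$, and $G_s<0$ implies $\sigma_s=0$. Condition (E2) follows as in Appendix A.1, and Lemma 1 gives an equilibrium.

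**PPAD-hardness.** An instance of Pure-Circuit has nodes, each of which is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes subject to the following constraints.

- A NOT gate negates an input in $\{0,1\}$.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has two outputs, at least one of which lies in $\{0,1\}$. If its input lies in $\{0,1\}$, both outputs equal it.

The problem is PPAD-complete even if every node is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

Implement NOT and NOR by one of our gates. Implement PURIFY by two one-input gates in series, using both outputs of the second. Insert two further negations on every wire, so that the inputs of a gate come from different gates. Apply Lemma 3, and read truthful masses in $(0,1)$ as $\bot$. By (G1)–(G3), every signaling equilibrium yields a solution. This proves (i).

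**NP-hardness.** We reduce from 3-SAT. For each variable, take two one-input gates in a loop. The loop has two $0/1$ states. Feed a spare output of the loop into a third gate. The first output of this gate represents the positive literal, and the negation of its second output represents the negative literal. By (G2) and (G3), at most one of the two literals is nonzero in any equilibrium.

Copy the literals using trees of double negations. Evaluate the formula with OR implemented as a negated NOR, and AND as a NOR of negations. Insert double negations on wires as before. Feed the result into a *last gate*, in which we enlarge $q(h)$ to a number $H$.

If the formula is satisfiable, Lemma 3 gives an equilibrium in which the input of the last gate is $1$. There $v_4$ mixes, so the last gate has $p_h=1/(2-4\delta)$.

Suppose the formula is unsatisfiable, and take any equilibrium. Call a variable true if its positive literal is nonzero. Every false literal then equals $0$ exactly. So some clause equals $0$, and the input of the last gate is $0$. Its type $v_2$ is truthful, and hence $p_h\le1/(2-2\delta)$. The two cases thus differ in $p_h$ by at least $\delta/2$.

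Let $\nu$ be the number of gates. In what follows, implied constants depend only on $c$ and $\eta$, and not on $H$. We compare the terms of $\mathcal E$ in any two equilibria.

- By (5) and (9), every lie of a gate type has mass $O(1)$, except for $x_{v_1h}=q(v_1)$ in the last gate. Each $t_v$ varies by $O(1)$.
- A drain is too large for the cover of its middle type, so it also uses the reservoir and has value $\frac32$. Its middle report therefore has level $\frac32$ whenever it is used, and the mass of this lie varies by $O(1)$.
- The audit rates at $v^*$ and $h^*$ are fixed by Step 1. The aggregate lies to these reports solve (10), where $X$ varies by $O(\nu)$.

It follows that there is a number $E_0$ such that, in every equilibrium,
$$\mathcal E=E_0+(1-\delta)\,q(v_1)\,p_h+O(\nu),$$
where $v_1$ and $h$ belong to the last gate. We can compute a suitable $E_0$ from the equilibrium that Lemma 3 constructs for an arbitrary truth assignment.

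By (6), $q(v_1)\ge cH/2-O(1)$. Take $H$ to be a sufficiently large constant multiple of $\nu$. The largest value of $\mathcal E$ then separates satisfiable from unsatisfiable formulas by a gap of $\Omega(\nu)$ around a computable threshold. The total mass of the game is $O(\nu)$, so the gap is a positive constant once the prior is normalized. This proves (ii). ∎
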